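# Doubly robust matching as a random field in the score coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching on a propensity score and a prognostic score requires coefficients for both, and many choices fit the data about equally well. We ask how the estimated effect varies across these choices. We study nearest neighbor matching on the two linear predictors with a fixed number of matches. We assume a correct linear outcome model with a constant effect and independent sub-Gaussian errors, along with regularity conditions on overlap and covariates. With a fixed number of covariates, we show that the estimator, as a function of root-$N$ changes in the coefficients, converges to an affine function plus a stationary Gaussian field. The field is generated by moving Poisson points and has Hölder exponent $1/2$. Two scores are critical: at this scale the same noise term decorrelates with one score and is constant with three. We then let the number of covariates $P$ grow, assuming also a correct propensity model, log-concave covariates, normal errors and $s\log(NP)\le N^{1/6}$. The largest error caused by changing $s$ coefficients within the error bound of the lasso is of order $\sqrt{s\log P/N}$, and we find its exact constant.

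## 1 Introduction

Matching is often recommended because it makes an observational study less dependent on modeling decisions. When units are matched on estimated scores, one decision remains: the analyst must settle on coefficients for the scores. A different fitting method, tuning parameter or list of covariates gives slightly different coefficients, and therefore different matches.

Antonelli, Cefalu, Palmer and Agniel (2018) match on lasso estimates of both the propensity score and the prognostic score, following Hansen (2008) and Leacy and Stuart (2014). They call the result the doubly robust matching estimator (DRME) and write it as a function $\tau(\theta)$ of the coefficients. Their derivation of the rate $\sqrt{\log P/N}$ treats a smoothed version of this function as nearly flat. This raises a question. What does $\tau(\theta)$ look like on the set of coefficients that the data cannot tell apart?

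Existing theory describes the function one point at a time. Abadie and Imbens (2006) treat fixed matching variables, and Chen and Han (2024) express the limiting variance through moments of Voronoi cells. Lin, Ding and Han (2023) connect matching weights with inverse probability weights. Abadie and Imbens (2016) allow an estimated propensity score by discretizing the estimate, and Yang and Zhang (2023) carry their method over to two scores. We know of no limit theorem for the function as a whole.

A second literature concerns the analyst's discretion. King and Nielsen (2019) argue that propensity score matching can increase model dependence. Morucci and Rudin (2020) bound the estimate over equally good sets of matches, and Guo and Rothenhäusler (2023) give conditions under which matching reduces sensitivity to a later regression model. Hansen (2023) relates calipers to the precision of the estimated score. These papers do not give the distribution of the estimates across fits.

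Our answer starts from a coincidence of scales. Neighbors in a space of $k$ scores are about $N^{-1/k}$ apart, while estimation error moves each unit by about $N^{-1/2}$. For two scores these agree, so a fraction of the matches changes and the rest survive. Under the assumptions below, Theorem 1 identifies the resulting Gaussian field when $P$ is fixed. Theorem 2 gives the extremes of the estimator when $P$ grows and both models are correct. Theorem 3 treats the noise term for other numbers of scores.

## 2 Methodology and asymptotic results

### 2.1 Notation and framework

We observe $N$ independent copies of $(Y,W,X)$, where $W$ is a binary treatment and $X\in\mathbb R^P$ is centered. The propensity score is $\varphi(X)=\Pr(W=1\mid X)$. The $P\times2$ matrix $\theta$ holds the coefficients of the two scores, and $Z(\theta)=\theta^\top X$. We match on these linear predictors, without applying a link function. The norm $|\cdot|$ is Euclidean or Frobenius.

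Each unit $i$ is matched, with replacement, to the $M$ units of the other arm nearest to $Z_i(\theta)$, where $M$ is fixed. Ties go to the smallest $|i-j|$, and then to the smallest $j$. If unit $i$ is used $K_i(\theta)$ times, the DRME is
$$\tau(\theta)=\frac1N\sum_{i=1}^N a_i(\theta)Y_i,\qquad a_i(\theta)=(2W_i-1)\{1+K_i(\theta)/M\}.$$

Let $\theta^*$ be the target coefficients and put $Z=Z(\theta^*)$. We make three assumptions, with constants that do not depend on $N$.

1. *Outcome.* $Y=\beta_0+\tau W+\beta^\top Z+\varepsilon$, with $|\beta|\le C$. The error is independent of $(X,W)$ and has a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$.
2. *Overlap.* $E[\{\varphi(1-\varphi)\}^{-q}]\le C_q$ for every $q\ge1$.
3. *Covariates.* $|\theta^*|\le C$, and $\Pr(|u^\top X|>y)\le Ce^{-cy}$ for unit vectors $u$. For all $\theta$ within a fixed distance of $\theta^*$, $Z(\theta)$ has a density bounded by $C$.

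Assumption 1 says that the prognostic model is correct and that there is no effect modification. Under ignorability, $\tau$ is the average treatment effect. Assumption 2 allows a logistic model with normal covariates.

Put $g(Z)=\Pr(W=1\mid Z)$. We call the propensity model correct if $\varphi(X)=g(Z)$. Let $\rho_i$ equal $(1-g)/g$ for a treated unit and $g/(1-g)$ for a control, with $g$ evaluated at $Z_i$. Define
$$a_i^0=(2W_i-1)(1+\rho_i),\qquad b_i(\theta)=a_i(\theta)-a_i^0,\qquad \mu=E(a_1^0X_1).$$
The $a_i^0$ are inverse probability weights, and $\mu=0$ if the propensity model is correct.

The matching weights sum to $N$ in absolute value within each arm. Therefore, as in Abadie and Imbens (2006),
$$\sqrt N\{\tau(\theta)-\tau\}=G_N+\Gamma_N(\theta)+\beta^\top Q_N(\theta)-\frac1{\sqrt N}\sum_i a_i(\theta)X_i^\top(\theta-\theta^*)\beta,\tag{1}$$
where
$$G_N=\frac1{\sqrt N}\sum_i a_i^0\varepsilon_i,\qquad \Gamma_N(\theta)=\frac1{\sqrt N}\sum_i b_i(\theta)\varepsilon_i,\qquad Q_N(\theta)=\frac1{\sqrt N}\sum_i a_i(\theta)Z_i(\theta).$$

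The variance of $G_N$ is $V_0=\sigma^2E[1/\{g(1-g)\}]$. With a correct propensity model, this is the efficiency bound of Hahn (1998). The term $Q_N$ is the matching discrepancy. Our main interest is $\Gamma_N$, the noise due to the particular matches. It would remain even after an exact regression adjustment.

### 2.2 Definition of the limiting field

For fixed $P$ we add one condition.

4. *Two continuous covariates.* The law of the data does not depend on $N$. We can write $X=(X^c,U)$, where $X^c\in\mathbb R^2$ has a conditional density given $U$ and the rows of $\theta^*$ belonging to $X^c$ form an invertible matrix.

The covariates $U$ may be discrete. Let $\nu$ be their law, and let $f(z,u,w)$ be the density of $(Z,U,W)$ with respect to $dz\,\nu(du)$ and counting measure. Every $P\times 2$ matrix $h$ can be written as $h^\top X=A_hZ+H_hU$.

Draw $(Z_0,U_0,W_0)$ from $f$ and place this unit at the origin. Surround it with a Poisson process of points $(x,u,w)$ having intensity $f(Z_0,u,w)\,dx\,\nu(du)$. For a matrix $H$, move each point to
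$$x+H(u-U_0),$$
and let $K(H)$ be the number of times unit 0 is then used as a match.

For each $H$, the two arms are independent homogeneous Poisson processes. Let $\mathcal C$ be the set of locations that have unit 0 among their $M$ nearest points of its arm. Given the points of that arm, $K(H)$ is Poisson with mean proportional to the area $|\mathcal C|$. At unit intensity $E|\mathcal C|=M$, and we write $\alpha_M=E|\mathcal C|^2$. Hence, given unit 0, $K(H)$ has mean $M\rho_0$ and variance $M\rho_0+(\alpha_M-M^2)\rho_0^2$.

Define
$$\kappa(H)=\frac{\sigma^2}{M^2}E\big[\{K(0)-M\rho_0\}\{K(H)-M\rho_0\}\big].$$
Since $E\rho_0=1$ and $E\rho_0^2=V_0/\sigma^2-3$,
$$v:=\kappa(0)=\frac{\sigma^2}{M}+\Big(\frac{\alpha_M}{M^2}-1\Big)(V_0-3\sigma^2).\tag{2}$$
The sum $V_0+v$ agrees with the pointwise variance of Chen and Han (2024).

### 2.3 Limiting distribution across fits

**Theorem 1:** *Under Assumptions 1–4, as a process in $h$ and for the topology of uniform convergence on compact sets,*
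$$\sqrt N\{\tau(\theta^*+h/\sqrt N)-\tau\}\ \Rightarrow\ G-\mu^\top h\beta+\Gamma(h).$$
*Here $G\sim N(0,V_0)$, and $\Gamma$ is an independent, centered, stationary Gaussian field with continuous paths and*
$$\operatorname{Cov}\{\Gamma(h),\Gamma(\tilde h)\}=\kappa(H_{\tilde h-h}).$$
*In addition:*

*(a) The convergence holds jointly with that of any asymptotically linear statistic with a square integrable influence function. The field $\Gamma$ is independent of the pair formed by $G$ and the limit of that statistic.*

*(b) If $h^\top X$ is not a function of $Z$, there is $c_h>0$ such that for all $y>0$ and $\eta\in(0,1)$,*
$$c_h\min(y,1)\le E\{\Gamma(yh)-\Gamma(0)\}^2\le C_\eta(y|h|)^{1-\eta}.$$

*(c) If $h^\top X$ has no atoms given $Z$, then $\kappa(yH_h)\to0$ as $y\to\infty$.*

Theorem 1 does not require a correct propensity model. By (b), the field has Hölder exponent $1/2$, and at any given point it is almost surely not differentiable in the direction $h$.

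In particular, a change of order $N^{-1/2}$ in $\theta$ changes the estimator by order $N^{-1/2}$, even when both models are correct. The Taylor expansion in step 3 of Appendix B of Antonelli et al. (2018) would give $o_p(N^{-1/2})$. Its remainder is not controlled as the smoothing bandwidth shrinks. Theorem 2 will recover their rate by another route when both models are correct.

By (a) and stationarity, the field may be centered at an estimate computed from the same data.

**Corollary 1:** *Under Assumptions 1–4, suppose the propensity model is correct and $\hat\theta$ is asymptotically linear for $\theta^*$. Then $\sqrt N\{\tau(\hat\theta+h/\sqrt N)-\tau\}\Rightarrow G+\Gamma(h)$. For compact $\mathcal H$, $\sqrt N$ times the range of the estimates over $\hat\theta+\mathcal H/\sqrt N$ converges in distribution to*
$$\sup_{\mathcal H}\Gamma-\inf_{\mathcal H}\Gamma .$$

When $\mathcal H$ is an ellipsoid and some covariate is not a function of $Z$, this limit is finite and almost surely positive. The estimates over a confidence region thus span a random number of standard errors that neither grows nor shrinks with $N$.

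*Sketch Proof of Theorem 1:* Given covariates and treatments, $\Gamma_N$ is a weighted sum of independent errors. We show that its conditional covariance concentrates uniformly in $\theta$. Its expected covariance depends only on the neighborhood of one unit, which converges to the moving Poisson process. A bound on the probability that a match changes gives tightness. Details are in Appendix A.

### 2.4 The range of the estimator in high dimensions

We now let $P$ and the law of $X$ depend on $N$. Consider all fits that differ from the target in at most $s$ entries:
$$\Theta_N=\{\theta^*+\Delta:\ \|\Delta\|_0\le s,\ |\Delta|\le r/\sqrt N\},\qquad \Lambda=s\log(Pr/s).$$
Standard guarantees for the lasso have this form with $r\asymp\sqrt{s\log P}$ (Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013). In that case $\Lambda\asymp s\log P$.

**Theorem 2:** *Suppose Assumptions 1 and 2 hold with normal errors, and $\varphi(X)=g(Z)$ for a fixed function $g$. Let $X$ be log-concave. Suppose the eigenvalues of its covariance and the singular values of $\theta^*$ are bounded away from zero and infinity, and at least half of the rows of $\theta^*$ are zero. If*
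$$1\le s\le P/2,\qquad s\log(NP)\le N^{1/6},\qquad r\to\infty,\qquad r^2=O(\Lambda),$$
*then, with $v$ given by (2),*
$$\sup_{\theta\in\Theta_N}\{\tau(\theta)-\tau\}=\{1+o_p(1)\}\sqrt{\frac{2v\Lambda}{N}}.$$
*The same holds for $\sup_{\theta\in\Theta_N}\{\tau-\tau(\theta)\}$. Both limits are attained by changing only one score, either one, and only on covariates that enter neither model.*

Theorem 2 has three consequences.

First, any estimate that lies in $\Theta_N$ with probability tending to one has error $O_p(\sqrt{\Lambda/N})$, however it uses the outcomes. For bounded $s$ and the lasso radius, this is the rate of Antonelli et al. (2018), obtained without their independent sample.

Second, that rate cannot be improved using only the sparsity and accuracy of the fit. Doubly robust weighting has a remainder governed by the product of the two errors (Farrell, 2015). Matching with fixed $M$ has no such bound uniformly over fits.

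Third, take $s=1$ and let $r$ diverge arbitrarily slowly. A single irrelevant covariate, chosen after seeing the outcomes, then moves the estimate by about $\sqrt{2v\log P/N}$. Its coefficient can be far smaller than the usual lasso threshold $\sqrt{\log P/N}$.

*Sketch Proof of Theorem 2:* Fits that are much more than $N^{-1/2}$ apart give nearly independent values of $\Gamma_N$. Fits that are much closer give nearly equal values. There are $e^{(1+o(1))\Lambda}$ distinct fits at this resolution, so the supremum behaves like the maximum of that many normal variables. Details are in Appendix B.

### 2.5 Implications of effect modification

Under effect modification, Antonelli et al. (2018) suggest adding a second prognostic score, for three scores in all. The term $\Gamma_N$ is defined for any number $k$ of scores, and its behavior depends on $k$.

**Theorem 3:** *Let $\theta$ have $k\ge1$ columns. Suppose Assumptions 2–4 hold with $k$ continuous covariates in place of two, and the errors are as in Assumption 1. Then $\Gamma_N(\theta^*+h/N^{1/k})$ converges, as in Theorem 1, to a continuous stationary Gaussian field. Moreover:*

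*(a) If $k\ge3$, then $\sup_{|h|\le r}|\Gamma_N(\theta^*+h/\sqrt N)-\Gamma_N(\theta^*)|=o_p(1)$ for every fixed $r$.*

*(b) If $k=1$ and $h^\top X$ has no atoms given $Z$, then $\Gamma_N(\theta^*)$ and $\Gamma_N(\theta^*+h/\sqrt N)$ converge to independent, nondegenerate normal variables.*

A third score therefore stabilizes the noise term. Theorem 3 makes no claim about the matching discrepancy, which increases with $k$.

### 2.6 Estimation of standard errors

The variance estimate of Antonelli et al. (2018) is $\widehat{se}(\theta)^2=\hat\sigma^2N^{-2}\sum_i a_i(\theta)^2$. Suppose that $\hat\sigma$ is consistent.

**Corollary 2:** *(a) Under the conditions of Theorem 2, the largest value of $\{\tau(\theta)-\tau\}/\widehat{se}(\theta)$ over $\Theta_N$ is*
$$\{1+o_p(1)\}\sqrt{2\Lambda v/(V_0+v)}.$$

*(b) Under the conditions of Corollary 1, draw independent standard normal variables $\xi_i$. Let $\hat q$ be the $1-\alpha$ quantile, given the data, of*
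$$\sup_{\theta\in\hat\theta+\mathcal H/\sqrt N}\Big|\frac{\hat\sigma}{\sqrt N}\sum_i a_i(\theta)\xi_i\Big|.$$
*With probability tending to $1-\alpha$, the intervals $\tau(\theta)\pm\hat q/\sqrt N$ contain $\tau$ simultaneously for all $\theta\in\hat\theta+\mathcal H/\sqrt N$.*

Part (b) allows the analyst to choose any fit in the region after seeing the results, in the spirit of Berk et al. (2013).

## 3 Numerical illustration

The figures in this section come from (2), not from simulation. For one match, $\alpha_1\approx1.280$ (Gilbert, 1962). Since $V_0\ge4\sigma^2$, the share $v/(V_0+v)$ lies between $0.218$ and $0.243$ whatever the overlap. The leading term in Corollary 2(a) is therefore between $0.66\sqrt\Lambda$ and $0.70\sqrt\Lambda$.

The linear simulation design of Antonelli et al. (2018) satisfies the distributional assumptions of Theorem 2 and has $V_0\approx7.63\sigma^2$. With $s=1$ and $P=1000$, and ignoring $\log r$, the leading term is about $1.8$ standard errors in each direction. This figure omits second order terms, which may matter at their sample size.

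## 4 Discussion

Under our assumptions, the DRME is the sum of a smooth part and a rough field determined by which units happen to be neighbors. With two scores, this field varies on exactly the scale of estimation error. In fixed dimension its effect is bounded and can be calibrated. In high dimensions, a search over plausible fits can make the $t$ statistic diverge.

Our results have limits. They require a correct prognostic model, a fixed number of matches and scores on the linear scale, and they do not cover calipers. Theorem 2 describes the worst fit in $\Theta_N$ and does not say that the lasso selects it. We have not tried to optimize the exponent $1/6$.

## Appendix A: Proof of Theorem 1

### A.1 Five useful results

In this subsection there are $k$ scores, $\omega=N^{1/k}$, and Assumptions 2 and 3 hold. We write
$$\Theta=\{\theta^*+\Delta:\|\Delta\|_0\le s,\ |\Delta|\le\delta_N\},\qquad \delta_N\to0,\qquad t=s\log(NP)\le N^{1/6}.$$
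The *design* is $(X_i,W_i)_{i\le N}$. Let $D_i$ be the distance from unit $i$ to its $M$th match, and let $L_i$ be the rank of that match among all neighbors of $i$. On the exponentially unlikely event that an arm has fewer than $M$ units, set $K_i=D_i=L_i=0$.

**Result 1:** *For any configuration:*

*(a) a unit is among the $L$ nearest neighbors of at most $CL$ others;*

*(b) if $R_i$ is the distance from unit $i$ to its $L$th neighbor, the open balls $B(Z_i,R_i/2)$ cover no point more than $L$ times.*

*Proof:* Part (a) is the cone argument of Stone (1977). Cover the space around unit $j$ by finitely many cones in which any two directions make an angle below $60^\circ$. A point of a cone that is not among its $L$ nearest to $j$ has $L$ points strictly closer to it than $j$ is. Among units that coincide with $j$, the tie rule admits at most $2L$.

For (b), consider the balls containing a given point and take the largest, say that of unit $i$. The other centers are at distance less than $R_i$ from $Z_i$, so there are at most $L-1$ of them. ∎

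**Result 2:** *For $\theta,\tilde\theta$ near $\theta^*$, $q\ge1$, $y\ge1$ and $\eta\in(0,1)$:*

*(a) $EK_1(\theta)^q\le C_q$;*

*(b) $\Pr\{\omega D_1(\theta)>y\}\le C_\eta y^{\eta-k}$;*

*(c) $E\{K_1(\theta)-K_1(\tilde\theta)\}^2\le C_\eta(\omega|\theta-\tilde\theta|)^{1-\eta}$.*

*Proof:* For fixed $\theta$, ties have probability zero, so the units are exchangeable.

(a) Call a unit extreme if $\varphi(1-\varphi)<L^{-1/2}$. By Result 1(a), the expected number of extreme units among the $L$ nearest neighbors of unit 1 is at most $CL\Pr(\text{unit 1 is extreme})$. If there is none, then given the covariates, some arm has fewer than $M$ of these neighbors with probability at most $2L^M(1-L^{-1/2})^{L-M}$. By Assumption 2, $\Pr(L_1>L)\le C_qL^{-q}$ for every $q$.

If $K_1>CL$, some unit matched to unit 1 has $L_i>L$. The expected number of such units is $M\Pr(L_1>L)$. This proves (a).

(b) Fix a small $\eta'>0$, and let $R=y^{\eta'}$, $L=\lceil R\rceil$ and $u=y/\omega$. Suppose $u\le R$. By Result 1(b), at most $CLR^k/u^k$ units have both $|Z_i(\theta)|\le R$ and $R_i>u$. Hence
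$$\Pr(D_1>u)\le\Pr(L_1>L)+\Pr\{|Z_1(\theta)|>R\}+CLR^k/y^k .$$
If $u>R$, then $N\le y^k$, and $D_1\le2\max_i|Z_i(\theta)|$ gives the bound $Cy^ke^{-cR}$. Either bound suffices when $\eta'$ is small.

(c) Put $\delta=|\theta-\tilde\theta|$ and $x=\omega\delta$. By (a) we may assume $0<x\le1$. Let $R=x^{-\eta'}$, and call unit $i$ fast if $|Z_i(\theta)-Z_i(\tilde\theta)|>R\delta$. A unit is fast with probability at most $Ce^{-cR}$. By exchangeability, (a) and Cauchy–Schwarz, a bound of the same form holds for the event that unit 1, or one of its matches under either fit, is fast.

Outside that event, suppose the matches of unit 1 change. Then some unit $j$, not a match under $\theta$, has a $\theta$-distance from unit 1 in $[D_1,D_1+4R\delta]$. Deleting $j$ leaves $D_1$ unchanged, and the deleted unit is independent of the others. The density bound, a union bound over $j$, and (b) for $N-1$ units give probability at most
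$$CN\{R\delta\,ED_1^{k-1}+(R\delta)^k\}\le Cx^{1-\eta'} .$$
Finally, $E|K_1(\theta)-K_1(\tilde\theta)|$ is at most $2M$ times the probability of a change. Hölder's inequality and (a) complete the proof. ∎

**Result 3:** *Given the design, the vector $a(\theta)$ takes at most $e^{Ct}$ values on $\Theta$. Uniformly in $\theta,\tilde\theta\in\Theta$, each of the following differs from its expectation by $O_p(N^{-1/100})$:*

*(a) $N^{-1}\sum_i b_i(\theta)b_i(\tilde\theta)$;*

*(b) $N^{-1}\sum_i a_i(\theta)\psi(X_i,W_i)$, either for one function $\psi$ with bounded moments of each order, or uniformly over $\psi=u^\top X$ with $|u|=1$ and $\|u\|_0\le s$;*

*(c) $Q_N(\theta)$, provided $k=2$ and $\delta_N\le N^{-1/4}$.*

*Proof:* We use the fact that $m\ge s$ polynomials of degree at most two in $s$ variables have at most $(16em/s)^s$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Comparisons of distances are signs of such polynomials in the nonzero entries of $\Delta$. Summing over supports, any $2N$ points have at most $e^{Ct}$ systems of neighbor rankings. This proves the first claim.

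*Truncation.* Let $n_0=N^{1/100}$ and $L=\lceil tn_0^2\rceil$. Let $\mathcal E$ be the event that, for all units $i$, coordinates $l$ and fits $\theta\in\Theta$:

- $\rho_i$, $1/\{\varphi(1-\varphi)(X_i)\}$ and the single function $|\psi(X_i,W_i)|$ are at most $n_0$;
- $|X_{il}|\le\log(NP)\log N$ and $|Z_i|\le\log^2N$;
- $L_i(\theta)\le L$.

The first two conditions fail with probability $O(N^{-q})$ for every $q$. For the third, condition on covariates satisfying the overlap bound and take a union over rankings. The failure probability is at most $2Ne^{Ct}L^M(1-1/n_0)^{L-M}$. Thus $\Pr(\mathcal E^c)=O(N^{-q})$ for every $q$.

Modify the statistics by allowing matches only among the $L$ nearest neighbors, and by clipping $\rho_i$, $\psi$ and $X_{il}$ at the levels above where they appear as factors. Nothing changes on $\mathcal E$. Expectations change negligibly, by Cauchy–Schwarz.

For (c), write $Q_N$ as a sum of score differences over matched pairs. Delete pairs farther apart than $R/\sqrt N$, where $R=Ln_0^2$. Round each coordinate of the remaining differences toward zero to a multiple of $1/N$.

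On $\mathcal E$ all scores are $O(\log^2N)$. By Result 1(b), the deleted pairs therefore contribute at most $\sum_iD_i^2/R\le Cn_0^{-2}\log^4N$. Their expected contribution is $O(R^{-1/2})$ by Result 2(b). Rounding costs $O(N^{-1/2})$. The modified statistic is again determined by the signs of polynomially many quadratics in $\theta$.

*Concentration.* By Result 1(a), the modified counts $K_i$ are at most $CL$, and replacing one observation changes the matches of at most $CL$ units. Each modified statistic $F$ therefore changes by at most $B/N$. Here $B=CL^2$ in (a) and $B=CLR$ in (c). In (b), $B$ is $CL$ times the clipping level.

Introduce an independent copy of the design, and swap corresponding observations by independent fair coins. Given the $2N$ points, the difference between the two values of $F$ has mean zero. It is sub-Gaussian with parameter $CB/\sqrt N$ by McDiarmid's inequality. There are at most $e^{Ct}$ distinct such functions of the coins, so
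$$E\sup|F-EF|\le CB\sqrt{t/N}.$$
For sparse $u$, apply this to the $P$ coordinates of $X$ and multiply by $\sqrt s$. In every case the bound is at most $Ct^{5/2}n_0^6N^{-1/2}=O(1/n_0)$. ∎

The next result uses the method of local Poisson approximation (see Penrose and Yukich, 2003). Moving Poisson points are studied by van den Berg, Meester and White (1997).

**Result 4:** *Let $U$ be a linear function of $X$ of fixed dimension, and suppose*
$$Z(\theta_N)=A_NZ+B_NU,\qquad Z(\tilde\theta_N)=\tilde A_NZ+\tilde B_NU,$$
*where $A_N,\tilde A_N\to I$ and $B_N,\tilde B_N\to0$. Suppose $g$ is fixed, and the densities of $(Z,U,W)$ with respect to $dz$, a fixed measure $\nu(du)$ and counting measure converge in $L^1$ to $f$. Define $\kappa$ from $f$ as in Section 2.2, and put*
$$H_N=\omega(\tilde B_N-\tilde A_NA_N^{-1}B_N).$$

*(a) If $H_N\to H$, then $\sigma^2E\{b_1(\theta_N)b_1(\tilde\theta_N)\}\to\kappa(H)$.*

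*(b) Let $U,U'$ be conditionally independent given $Z$ under $f$. If $|H_N(U-U')|\to\infty$ in probability, the same expectation tends to zero.*

*(c) $E\{b_1(\theta_N)\mid X_1,W_1\}\to0$ in $L^2$. If $k=2$, then $EQ_N(\theta_N)\to0$.*

*Proof:* Put $x_j=\omega\{Z_j(\theta_N)-Z_1(\theta_N)\}$, and define $\tilde x_j$ likewise. Then
$$\tilde x_j=\tilde A_NA_N^{-1}x_j+H_N(U_j-U_1).\tag{3}$$

The density $f_N$ of $(Z(\theta_N),U,W)$ tends to $f$ in $L^1$, because affine changes of variable act continuously on $L^1$. Given unit 1, the points $(x_j,U_j,W_j)$ form a binomial process with intensity $(1-1/N)f_N(Z_1(\theta_N)+x/\omega,u,w)$. For fixed $R$,
$$\int_{|x|\le R}\big\|f_N(Z_1(\theta_N)+x/\omega,\cdot)-f(Z_1,\cdot)\big\|_1\,dx=o_p(1).$$
To see this, approximate $f$ in $L^1$ by a continuous, compactly supported map from $z$ into $L^1$. The expected cost of the approximation is small because $Z_1$ and $Z_1(\theta_N)$ have bounded densities.

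A binomial process restricted to a set of probability $p$ is within total variation $p$ of the Poisson process with the same intensity. The process in the window $|x|\le R$ therefore converges in total variation, conditionally and in probability, to that of Section 2.2. The same holds for $\tilde x$.

Suppose each cone of Result 1 contains $M$ points from the arm of unit 1 within distance $R/2$. Then every unit matched to unit 1 lies within $R/2$, and $K_1$ is determined by the window. In the limit, this event has probability tending to one as $R\to\infty$. The limit has no ties, so the count is almost surely continuous in the positions.

In case (a), the marks $U_j$ in either window are tight. By (3), the points in the second window lie in a sufficiently large first window with probability arbitrarily near one. Hence the two counts converge in conditional law to $(K(0),K(H))$.

In case (b), (3) shows that the intensity of points common to both windows tends to zero. The two counts are then asymptotically independent given unit 1, and each limit has conditional mean $M\rho_1$.

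Result 2(a) and Assumption 2 give uniform integrability. This proves (a), (b) and the first part of (c).

Finally, $-EQ_N(\theta_N)$ is the expectation of $2W_1-1$ times the average of $x_j$ over the matches of unit 1. The limit is symmetric under $x\mapsto-x$, and Result 2(b) gives uniform integrability when $k=2$. ∎

**Result 5:** *Let the errors be as in Assumption 1. Suppose $r=\omega\delta_N\ge1$ and $s\le kP$, and put $\ell=s\log(ekPr/s)$. For fixed $\eta\in(0,1)$,*
$$E\Big[\sup_{\theta,\tilde\theta\in\Theta,\ |\theta-\tilde\theta|\le\eta/\omega}|\Gamma_N(\theta)-\Gamma_N(\tilde\theta)|\ \Big|\ \text{design}\Big]\le\{C\eta^{1/5}+o_p(1)\}\sqrt\ell .$$

*Proof:* Given the design, $\Gamma_N$ is sub-Gaussian for the metric
$$d_N^2(\theta,\tilde\theta)=N^{-1}\sum_i\{b_i(\theta)-b_i(\tilde\theta)\}^2 .$$
By Results 2(c) and 3(a), with probability tending to one,
$$d_N^2\le C(\omega|\theta-\tilde\theta|)^{1/2}+N^{-1/200}\quad\text{throughout }\Theta^2.$$

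For $x\le1$, the set $\Theta$ has an $x/\omega$-net of size at most
$$\exp\{\ell+s\log(3/x)\}.\tag{4}$$
The logarithm of its $d_N$-covering number at radius $y$ is therefore at most $C\ell\log(C/y)$ for $y\ge2N^{-1/400}$. It is at most $Ct$ for every $y$, by Result 3.

Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) controls the expected oscillation at $d_N$-distance $y_0$ by a constant times the integral, from $0$ to $y_0$, of the square root of this logarithm. Take $y_0=C\eta^{1/4}+N^{-1/400}$. The range $y\le2N^{-1/400}$ contributes $o(\sqrt\ell)$, because $t\le C\ell\log N$. The rest gives the stated bound. ∎

### A.2 Proof of Theorem 1

Fix $r\ge1$, and take $k=2$, $s=2P$ and $\delta_N=r/\sqrt N$. We establish four statements.

1. Uniformly in $|h|\le r$, the last two terms of (1) sum to $-\mu^\top h\beta+o_p(1)$.
2. The finite dimensional distributions converge, jointly with any asymptotically linear statistic.
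3. The process is asymptotically equicontinuous.
4. The limit satisfies (b) and (c).

**Proof of #1.** Result 4(c) applies along every sequence in $\Theta$. Thus $EQ_N(\theta)\to0$ and $E\{a_1(\theta)X_1\}\to\mu$ uniformly. Now apply Result 3(b) and (c).

**Proof of #2.** For the fits $\theta^*+h/\sqrt N$ and $\theta^*+\tilde h/\sqrt N$, we have $H_N\to H_{\tilde h-h}$. By Results 3(a) and 4(a), the conditional covariance of $\Gamma_N$ converges in probability to $\kappa(H_{\tilde h-h})$.

Results 3(b) and 4(c) give $N^{-1}\sum_i b_i\psi(X_i,W_i)=o_p(1)$ for bounded $\psi$. Cauchy–Schwarz extends this to square integrable $\psi$.

Split an influence function into its conditional mean given $(X,W)$ and a remainder $\phi_1$. Taking $\psi=E(\phi_1\varepsilon\mid X,W)$ shows that the conditional covariance of $\Gamma_N$ with $N^{-1/2}\sum_i\phi_{1i}$ vanishes. Taking $\psi=a^0$ does the same for $G_N$.

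Result 2(a) and Assumption 2 give $\max_i(|b_i|+|a_i^0|)=o_p(\sqrt N)$ at each fixed $h$. The Lindeberg theorem therefore applies conditionally on the design. The conditional limit is a fixed Gaussian law, so it is also independent of the part of the statistic that depends only on the design. This proves #2 and part (a).

**Proof of #3.** Apply Result 5, in which $\ell$ is bounded. Together with #2, this shows that the conditional law of the process $(G_N,\Gamma_N)$ converges in probability, and that the limit has continuous paths.

**Proof of #4.** The upper bound in (b) is the limit of Result 2(c).

For the lower bound, condition on unit 0 and on the points of its own arm. Let $\mathcal C_0$ and $\mathcal C_y$ be its catchment sets before and after the motion $yH_h$. Let $\lambda$ be the spatial intensity of the other arm, and let $S,S'$ be independent copies of $H_h(u-U_0)$ for a mark $u$ from that arm.

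The difference $K(yH_h)-K(0)$ is then a difference of independent Poisson variables. Writing $\triangle$ for symmetric difference, its conditional variance is
$$\lambda E|\mathcal C_0\,\triangle\,(\mathcal C_y-yS)|\ \ge\ \frac\lambda2E|\mathcal C_y\,\triangle\,\{\mathcal C_y+y(S-S')\}|,$$
by the triangle inequality.

The set $\mathcal C_y$ has the law of $\mathcal C_0$. It is bounded and contains a disc of radius $R_0$, half the distance to the nearest point of the same arm. Consider a shift $x$ and a line parallel to $x$ within $R_0/2$ of the center of the disc. On this line, the residues modulo $|x|$ that meet $\mathcal C_y$ have measure at least $\min(R_0,|x|)$. By boundedness, each such residue class contains a point of the symmetric difference. Hence
$$|\mathcal C_y\triangle(\mathcal C_y+x)|\ge R_0\min(R_0,|x|).$$
It follows that
$$E\{\Gamma(yh)-\Gamma(0)\}^2\ge\frac{\sigma^2}{2M^2}\min(y,1)\,E\{\lambda R_0\min(R_0,|S-S'|)\}.$$
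By overlap, the conditional laws of $U$ given $Z$ in the two arms have the same null sets. The last expectation is therefore positive whenever $h^\top X$ is not a function of $Z$.

For (c), take any sequence $y_m\to\infty$. Choose $N_m$ so large that $y_m/\sqrt{N_m}\to0$ and the expected covariance between $\theta^*$ and $\theta^*+y_mh/\sqrt{N_m}$ is within $1/m$ of $\kappa(y_mH_h)$. Here $H_{N_m}=y_mH_h$, so Result 4(b) shows that this covariance tends to zero. ∎

## Appendix B: Proof of Theorem 2

One dimensional marginals of a log-concave law have exponential tails, and nondegenerate planar marginals have bounded densities. Thus Assumption 3 holds. The rate conditions imply $P\to\infty$, $r/\sqrt N\le N^{-1/4}$ for large $N$, $\Lambda/s\to\infty$ and $\ell\sim\Lambda$. Also, $v$ is bounded away from zero and infinity.

We first explain how Result 4 applies uniformly. Given sequences $\theta_N,\tilde\theta_N\in\Theta_N$, choose four linear functions $U$ of $X$ that have identity covariance and are uncorrelated with $Z$. Choose them so that $(Z,U)$ spans both pairs of scores.

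The law of $(Z,U)$ is log-concave, with covariance bounded above and below. Every subsequence therefore has a further subsequence along which it converges weakly to a law with a density. For log-concave laws, the densities then converge in $L^1$ (Cule and Samworth, 2010, Proposition 2). Result 4 applies along that subsequence, and $V_0$ converges by Assumption 2.

The sequences were arbitrary, so Results 3 and 4 give, uniformly on $\Theta_N$,
$$\frac{\sigma^2}N\sum_i b_i(\theta)^2=v+o_p(1),\qquad Q_N(\theta)=o_p(1),\qquad \sup_{|u|=1,\,\|u\|_0\le s}\Big|\frac1N\sum_i a_i(\theta)u^\top X_i\Big|=o_p(1).\tag{5}$$
The last statement uses $\mu=0$. In (1), $G_N=O_p(1)$ and the final term is $o_p(r)=o_p(\sqrt\Lambda)$. It remains to prove
$$\sup_{\Theta_N}\Gamma_N=\{1+o_p(1)\}\sqrt{2v\Lambda}.$$
The statement for $-\Gamma_N$ follows by symmetry of the errors.

**Upper bound.** Fix $\eta\in(0,1)$. By (4), there is an $\eta/\sqrt N$-net of size $e^{(1+o(1))\Lambda}$. Given the design, the values of $\Gamma_N$ on the net are normal with variances $v+o_p(1)$. A union bound shows that their maximum is at most $\{1+o_p(1)\}\sqrt{2v\Lambda}$. Result 5 and Markov's inequality control the remaining points. Let $\eta\to0$.

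**Lower bound.** Fix one column of $\theta$, and let $P'\ge P/2$ be the number of zero rows of $\theta^*$. Let $\mathcal S$ consist of the vectors on these rows that have exactly $s$ nonzero entries, each of magnitude between $r/(2\sqrt s)$ and $r/\sqrt s$. Give $\mathcal S$ the sum of the $s$-dimensional Lebesgue measures over supports. Its mass is at least $(P'/s)^s(r/\sqrt s)^s$.

Put $R=\log r$ and $\eta=4R^2/r^2$. A point of $\mathcal S$ within distance $R$ of a given one has at most $\eta s$ indices outside the support of the latter. There are at most
$$2^s\{eP'/(\eta s)\}^{\eta s}\le C^s(P'/s)^{\eta s}$$
such supports. On each, the ball has volume at most $(CR/\sqrt s)^s$. A maximal $R$-separated subset $\mathcal S_0$ therefore satisfies
$$\log|\mathcal S_0|\ge(1-\eta)s\log(P'/s)+s\log(r/R)-Cs=\{1-o(1)\}\Lambda .$$

Divide these vectors by $\sqrt N$ and add them to the chosen column of $\theta^*$. Let $\theta,\tilde\theta$ be two distinct fits obtained in this way. For any $2\times2$ matrix $F$, the nonzero rows of $\theta^*$ show that $|\tilde\theta-\theta F|\ge c|I-F|$. The zero rows then give
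$$|\tilde\theta-\theta|\le|\tilde\theta-\theta F|+(r/\sqrt N)|I-F|\le C|\tilde\theta-\theta F|.$$

In Result 4, $H_NU=\sqrt N(\tilde\theta-\theta F)^\top X$ with $F=(\tilde A_NA_N^{-1})^\top$. Hence $|H_N|\ge cR\to\infty$. Along a subsequence, $H_N/|H_N|$ converges to a nonzero matrix. The limiting law of $(Z,U)$ has a density, so Result 4(b) applies. With Result 3(a) and (5), we obtain, uniformly over distinct pairs,
$$E[\{\Gamma_N(\theta)-\Gamma_N(\tilde\theta)\}^2\mid\text{design}]=2v+o_p(1).$$

The Sudakov–Fernique inequality states that, among centered Gaussian vectors, larger increment variances give a larger expected maximum (Vershynin, 2018, Theorem 7.2.11). Comparison with independent normal variables shows that the conditional expected maximum is at least $\{1-o_p(1)\}\sqrt{2v\Lambda}$. By Gaussian concentration, the maximum is within $O_p(1)$ of its conditional mean. ∎

## Appendix C: Proofs of Theorem 3 and the corollaries

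**Proof of Theorem 3.** The proofs of #2 and #3 apply unchanged with $\omega=N^{1/k}$, since they do not involve $Q_N$.

If $k\ge3$, then $\omega/\sqrt N\to0$, and (a) follows from asymptotic equicontinuity. If $k=1$, the two fits in (b) have $H_N=\sqrt NH_h$. Results 3(a) and 4(b) show that their conditional covariance vanishes. Each variance tends to $\kappa(0)\ge\sigma^2/M$, and the Lindeberg theorem applies as in #2. ∎

**Proof of Corollary 1.** Let $\hat h$ be the limit of $\sqrt N(\hat\theta-\theta^*)$. By Theorem 1(a) and the continuous mapping theorem, the process converges to $G+\Gamma(\hat h+\cdot)$. The field is stationary and independent of $(G,\hat h)$, so this has the law of $G+\Gamma(\cdot)$. ∎

**Proof of Corollary 2.** For (a), write $a_i^2=b_i^2+2a_ia_i^0-(a_i^0)^2$. By (5), Result 3(b) and Result 4(c), $N\widehat{se}(\theta)^2=V_0+v+o_p(1)$ uniformly on $\Theta_N$. Now apply Theorem 2.

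For (b), apply #2 and #3 with the errors $\sigma\xi_i$. Given the data, the simulated process converges in probability, in the bounded Lipschitz metric on each compact set, to $G+\Gamma$.

The maps $x\mapsto\sup_{h\in h_0+\mathcal H}|x(h)|$ are Lipschitz uniformly in $h_0$, and $\sqrt N(\hat\theta-\theta^*)$ is tight. By stationarity, the simulated supremum therefore converges in conditional law to $\sup_{\mathcal H}|G+\Gamma|$. By Corollary 1, this is also the limit of the largest scaled error. Its distribution is continuous because $G$ is an independent normal variable, and the coverage statement follows. ∎
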